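# A dimension-free count of deep local minima on the Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract** For fixed $p\ge2$, a quadratic function on the Stiefel manifold $\mathrm{St}(n,p)$ can have arbitrarily many local minima as $n$ grows. We prove that the number of local minima pairwise separated by barriers of height $\epsilon$ is bounded independently of $n$. If the quadratic and linear coefficients have norm at most one, the worst case over all $n$ is $\epsilon^{-(p-1)(p+2)/4}$, up to a constant and a power of $\log(1/\epsilon)$ that depend only on $p$. An upper bound of the same type holds for polynomials of fixed degree in a fixed number of such quadratics. The proof constructs a family of subspaces of dimension polylogarithmic in $1/\epsilon$, whose number does not depend on $n$. Every feasible point can be moved into one of them along a path on which the objective hardly changes. After the two endpoints are added, the same subspaces approximately preserve the barrier between any two points.

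**Keywords** Stiefel manifold, local minima, optimization landscape, subspace method, quadratic map, mountain pass

**Mathematics Subject Classification (2020)** 90C26 90C20 65K05 14P10

## 1 Introduction

This paper concerns the landscape of the problem

$$\min_{X\in\mathrm{St}(n,p)}\ f(X)=\varphi(q_1(X),\dots,q_m(X)),\qquad \mathrm{St}(n,p)=\{X\in\mathbb R^{n\times p}\mid X^\top X=I\},\tag{1}$$

where

$$q_i(X)=\langle X,H_iX\rangle+2\langle C_i,X\rangle\tag{2}$$

and each $H_i$ is a self-adjoint operator on $\mathbb R^{n\times p}$. We regard $p$ and $m$ as fixed and $n$ as arbitrarily large. The eigenvalue problem, the orthogonal Procrustes problem, heterogeneous quadratics minimization and joint diagonalization all have this form.

These four are the low-rank test problems of Zhu [23], who develops a nonmonotone Riemannian conjugate gradient method from the Cayley transform and proves that it has a stationary accumulation point. That paper ends by suggesting subspace techniques for large instances. Its guarantee and its suggestion raise two questions. How many substantially different local solutions can a low-rank problem have? And can small subspaces retain all of them, together with the barriers between them?

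For a quadratic function and $p=1$, Martínez [16] proved that there is at most one local minimizer that is not global. When $p$ is part of the input, quadratic optimization on the Stiefel manifold is NP-hard [14], even for the Procrustes problem [22]. For fixed $p\ge2$, the general bounds known to us grow with $n$. The theory of few quadratic equations of Barvinok [2] and of Grigoriev and Pasechnik [10], and the algebraic degree formula of Nie and Ranestad [18], give bounds of order $n^{O(p^2)}$ on connected components and on isolated critical points. Counting only the features that survive a perturbation of size $\epsilon$ is a standard idea in topological persistence [5, 8]. For Lipschitz functions, however, it gives a power of $1/\epsilon$ equal to the dimension of the manifold. Subspace methods have been developed for eigenvalue optimization [13] and for quadratic problems on the Stiefel manifold [6], with the aim of computing a single solution.

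We obtain two main results. Assume $\|H_i\|_2\le1$ and $\|C_i\|_F\le1$, and let $N_\epsilon(f)$ be the largest number of local minimizers that are pairwise separated by barriers of height $\epsilon$ (Definition 1). The first result determines its growth exponent. For $p\ge2$ and small $\epsilon$, with the supremum taken over all $n$ and all such quadratics $f=q_1$,

$$c_p\,\epsilon^{-(p-1)(p+2)/4}\ \le\ \sup N_\epsilon(f)\ \le\ C_p\,\epsilon^{-(p-1)(p+2)/4}\,\big(\log(1/\epsilon)\big)^{O(p^4)}.\tag{3}$$

The upper bound extends, with a different exponent, to every polynomial $\varphi$ (Theorems 3 and 4).

The second result explains the first (Theorem 2). There is a family of subspaces of $\mathbb R^n$, each of dimension polylogarithmic in $1/\epsilon$, whose number is independent of $n$. Every feasible point can be moved into one of them while $q=(q_1,\dots,q_m)$ changes by less than $\epsilon$. For Lipschitz $\varphi$, these subspaces, enlarged by the two endpoints, also preserve mountain pass levels up to $O(\epsilon)$.

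Several ideas in the proof come from elsewhere. Studying quadratic maps through the inertia of their linear combinations is the method of Agrachev and Lerario [1]. The net of multipliers follows the approximation of convex bodies by Dudley [9] and by Bronshtein and Ivanov [3]. The rank reduction is a simple case of Pataki's argument [20], and Lemma 6 is a reduced basis estimate of the kind found in [7, 15]. Our contribution is to turn these ingredients into a deformation of the nonconvex problem that controls whole paths, and to construct examples with the matching exponent.

Section 2 collects preliminaries. Section 3 constructs the subspaces, and Section 4 proves the deformation theorem for general quadratic forms on a sphere. Section 5 derives the results on the Stiefel manifold, and Section 6 concludes.

## 2 Preliminaries on barriers and quadratic forms

We write $\|\cdot\|$ for the Euclidean norm, which is the Frobenius norm for matrices, and $\|\cdot\|_2$ for the operator norm. Paths are continuous. Throughout, $K=p(p+1)/2$.

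**Definition 1** *The mountain pass level between $X,X'\in\mathrm{St}(n,p)$ is*
$$\Gamma_f(X,X')=\inf_\gamma\max_s f(\gamma(s)),$$
*where $\gamma$ runs over paths from $X$ to $X'$ in $\mathrm{St}(n,p)$ and $\inf\emptyset=+\infty$. A set is $\epsilon$-separated if any two distinct members satisfy*
$$\Gamma_f(X,X')\ge\max\{f(X),f(X')\}+\epsilon.$$
*The supremum of the sizes of such sets is $N_\epsilon(f)$.*

Let $f$ be a polynomial. Its sublevel sets are compact and semialgebraic, so they have finitely many components, each path connected. Replace every member $X$ of a separated set by a minimizer of $f$ on its component of $\{f\le f(X)\}$. This gives a separated set of local minimizers of the same size.

Call a local minimizer $X$ *$\epsilon$-deep* if every path from $X$ to another point of value at most $f(X)$ reaches the level $f(X)+\epsilon$. The $\epsilon$-deep minimizers form an $\epsilon$-separated set, so there are at most $N_\epsilon(f)$ of them.

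Let $\mathcal E$ be a finite-dimensional Euclidean space, and let $\mathbb S(V)$ denote the unit sphere of a subspace $V$. For a self-adjoint operator $B$, let $\theta_1(B;V)\ge\theta_2(B;V)\ge\cdots$ be the eigenvalues of its compression to $V$. We put $\theta_l(B)=\theta_l(B;\mathcal E)$. The first lemma contains Cauchy's interlacing theorem and Ky Fan's principle; for the latter see [19].

**Lemma 1** *If $V\subset V'$, then $\theta_l(B;V)\le\theta_l(B;V')$. If $V$ has codimension one in $V'$, then also $\theta_l(B;V)\ge\theta_{l+1}(B;V')$. Moreover,*
$$\sum_{l\le j}\theta_l(B;V)=\max\{\operatorname{tr}(PB)\mid 0\preceq P\preceq I,\ \operatorname{tr}P=j,\ \operatorname{ran}P\subset V\}.$$
*For $V=\mathcal E$, the range of every maximizer contains all eigenvectors of $B$ with eigenvalue greater than $\theta_j(B)$.*

**Lemma 2** (Browder [4]) *Let $\Omega$ be a compact convex subset of a Euclidean space, with nonempty interior, and let $T:\Omega\times[0,1]\to\Omega$ be continuous. Then $\{(\omega,s)\mid T(\omega,s)=\omega\}$ has a connected subset that meets both $\Omega\times\{0\}$ and $\Omega\times\{1\}$.*

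**Lemma 3** (Two-homogeneous Bézout bound [17]) *Consider $a+b$ polynomial equations in $(x,y)\in\mathbb C^a\times\mathbb C^b$, the $i$th of degree at most $a_i$ in $x$ and at most $b_i$ in $y$. The number of isolated solutions is at most the coefficient of $s^at^b$ in $\prod_i(a_is+b_it)$.*

**Definition 2** [12] *A pair of spaces $(\mathcal X,\mathcal X')$ is $j$-connected if, for $0\le i\le j$, every map from an $i$-dimensional disc to $\mathcal X$ that sends the boundary into $\mathcal X'$ is homotopic, relative to the boundary, to a map into $\mathcal X'$.*

**Lemma 4** *Let $Q$ be a quadratic form on $\mathcal E$, let $V$ be a subspace, and put $\mathcal X=\{x\in\mathbb S(\mathcal E)\mid Q(x)>0\}$. If the positive indices of inertia of $Q$ and $Q|_V$ are equal, or are both at least $r$, then $(\mathcal X,\mathcal X\cap V)$ is $(r-1)$-connected.*

*Proof* Take a maximal subspace $N\subset V$ on which $Q$ is positive definite, and extend it to a maximal such subspace $N'\subset\mathcal E$. The form is nonpositive on the $Q$-orthogonal complement of $N'$. Shrinking the component in that complement and normalizing therefore gives a deformation retraction of $\mathcal X$ onto $\mathbb S(N')$. Likewise, $\mathcal X\cap V$ deformation retracts onto $\mathbb S(N)$.

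Hence the pair has the same connectivity as $(\mathbb S(N'),\mathbb S(N))$. Either $N=N'$, or the larger sphere is obtained from the smaller one by attaching cells of dimension at least $\dim N\ge r$. □

## 3 A subspace construction

Sections 3 and 4 use only the following assumption.

**Assumption 1** *The operators $A_1,\dots,A_k$, $k\ge1$, are self-adjoint on $\mathcal E$, and $A(\lambda)=\sum_i\lambda_iA_i$ satisfies $\|A(\lambda)\|_2\le\|\lambda\|$ for all $\lambda\in\mathbb R^k$. A unit vector $e\in\mathcal E$ is given.*

We seek subspaces that reproduce the leading eigenvalues of $A(\lambda)+\mu ee^\top$. The rank-one term will account for the linear terms in (2). To obtain the exponent in (3), we must handle all $\mu\in\mathbb R$ at once, without discretizing $\mu$.

Fix $\epsilon\in(0,1/2]$ and put

$$r=k+3,\qquad \kappa=\frac1{2\sqrt k+1},\qquad \delta=\frac{\kappa^2\epsilon}{4r(r+1)}.\tag{4}$$

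We assume $\dim\mathcal E>r$, since otherwise the single subspace $\mathcal E$ suffices for Theorem 1. Implied constants in Sections 3 and 4 depend only on $k$.

### 3.1 A net of multipliers

Define

$$\mathcal F=\{P\mid 0\preceq P\preceq I,\ \operatorname{tr}P=r+1\},\qquad y(P)=\frac{(\operatorname{tr}(PA_i))_{i=1}^k}{r+1},\qquad h_j(\lambda)=\sum_{l\le j}\theta_l(A(\lambda)).$$

The set $\mathcal C=y(\mathcal F)$ is compact and convex, and it lies in the unit ball. By Lemma 1, each $h_j$ is convex and $h_{r+1}(\lambda)=(r+1)\max_{y\in\mathcal C}\langle\lambda,y\rangle$.

Triangulate the boundary of the cube $\mathcal D=[-2,2]^k$ by $O(\delta^{-(k-1)/2})$ simplices of diameter at most $2\sqrt{\delta/(r+1)}$. For each vertex $w^j$, let $y^j$ be its projection onto $\mathcal C$, and set

$$\lambda^j=\frac{w^j-y^j}{\|w^j-y^j\|},\qquad \zeta_j=\theta_{r+1}(A(\lambda^j)).\tag{5}$$

Here $1\le\|w^j-y^j\|\le1/\kappa$, and $y^j$ maximizes $\langle\lambda^j,\cdot\rangle$ on $\mathcal C$.

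Let $P_j$ be an extreme point of $\{P\in\mathcal F\mid y(P)=y^j\}$. It has at most $k+1$ eigenvalues in $(0,1)$. Otherwise these eigenvalues could be perturbed in two opposite directions while preserving the $k+1$ linear constraints. Thus $\operatorname{rank}P_j\le r+k+2$. For a simplex $\sigma$ of $\partial\mathcal D$, put

$$W_\sigma=\operatorname{span}\{e\}+\sum_{w^j\in\sigma}\operatorname{ran}P_j,\tag{6}$$

so that $r+1\le\dim W_\sigma=O(1)$.

**Lemma 5** *For every vertex $w^j$ of $\sigma$, the compression of $A(\lambda^j)$ to $W_\sigma^\perp$ is at most $\zeta_jI$. If $\lambda=\sum_j\alpha_j\lambda^j$ is a convex combination over these vertices and $\zeta=\sum_j\alpha_j\zeta_j$, then*
$$\theta_{r+1}(A(\lambda);W_\sigma)\ge\zeta-\delta.$$

*Proof* The operator $P_j$ maximizes $\operatorname{tr}(PA(\lambda^j))$ on $\mathcal F$, so the first assertion follows from Lemma 1.

Let $w^i,w^j$ be vertices of $\sigma$ and put $u=y^j-y^i$. The projection inequalities give $\langle w^j-y^j,u\rangle\ge0\ge\langle w^i-y^i,u\rangle$. Hence

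$$\langle\lambda^j,u\rangle\le\langle w^j-y^j,u\rangle\le\langle w^j-w^i-u,u\rangle\le\tfrac14\|w^j-w^i\|^2\le\frac\delta{r+1}.$$

This says that $\operatorname{tr}(P_iA(\lambda^j))\ge h_{r+1}(\lambda^j)-\delta$. Averaging over $j$ and using Lemma 1, we obtain

$$\sum_{l\le r+1}\theta_l(A(\lambda);W_\sigma)\ge\sum_j\alpha_jh_{r+1}(\lambda^j)-\delta.$$

On the other hand,

$$\sum_{l\le r}\theta_l(A(\lambda);W_\sigma)\le h_r(\lambda)\le\sum_j\alpha_jh_r(\lambda^j).$$

Subtracting proves the second assertion. □

### 3.2 Linear systems that depend on parameters

For a positive definite operator $M$, write $\|z\|_M^2=\langle z,Mz\rangle$.

**Lemma 6** *Let $M_0,\dots,M_k$ be self-adjoint with spectra in $[\delta,3]$, and let $\mathcal Y$ be a subspace. There is a subspace $\mathcal Z$ of dimension $O(\dim\mathcal Y\cdot\log^{2k+2}(1/\delta))$ such that*
$$\min_{z\in\mathcal Z}\|z-M^{-1}y\|_M\le\delta\,\|M^{-1}y\|_M$$
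*for all $y\in\mathcal Y$ and all $M=M(\alpha)=\sum_j\alpha_jM_j$ with $\alpha\ge0$, $\alpha\ne0$.*

*Proof* By homogeneity, assume $\max_j\alpha_j=1$, so that $M(\alpha)\succeq\delta I$. Let $J$ and $t$ be the least integers with $3(k+1)2^{-J}\le\delta$ and $(2/3)^t\le\delta$. Round each $\alpha_j$ up to the nearest $\beta_j\in\{1,1/2,\dots,2^{-J}\}$. Since $\alpha_j\le\beta_j\le2\alpha_j+2^{-J}$,

$$M(\alpha)\preceq M(\beta)\preceq3M(\alpha).$$

Therefore $T=I-M(\beta)^{-1}M(\alpha)$ is self-adjoint for the $M(\alpha)$ inner product and has spectrum in $[0,2/3]$. The vector

$$z=\sum_{i=0}^{t-1}T^iM(\beta)^{-1}y=(I-T^t)M(\alpha)^{-1}y$$

satisfies the required estimate.

For fixed $\beta$, this vector is a polynomial in $\alpha$ with at most $t^{k+1}$ coefficients, each linear in $y$. Let $\mathcal Z$ be the span of these coefficients over $y\in\mathcal Y$ and over the $(J+1)^{k+1}$ choices of $\beta$. □

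### 3.3 Reproduction of the leading eigenvalues

Fix a simplex $\sigma$ of $\partial\mathcal D$, and let $\Pi$ be the orthogonal projector onto $W_\sigma^\perp$. On this complement consider

$$M_0=I,\qquad M_j=(\zeta_j+\delta)I-\Pi A(\lambda^j)\Pi\quad(w^j\in\sigma),\qquad \mathcal Y=\sum_{i=1}^k\Pi A_iW_\sigma.\tag{7}$$

There are at most $k+1$ operators, and Lemma 5 puts their spectra in $[\delta,3]$. Let $\mathcal Z_\sigma\subset W_\sigma^\perp$ be given by Lemma 6, repeating an operator if necessary. Set $V'_\sigma=W_\sigma+\mathcal Z_\sigma$.

**Lemma 7** *Let $\lambda\in\operatorname{conv}(\{0\}\cup\{\lambda^j\mid w^j\in\sigma\})$, $\mu\in\mathbb R$ and $B=A(\lambda)+\mu ee^\top$. Then*
$$\theta_l(B)-\theta_l(B;V'_\sigma)\le2\delta\qquad(1\le l\le r).$$

*Proof* Because $\mu$ is arbitrary, scaling and continuity reduce the claim to a convex combination $\lambda=\sum_j\alpha_j\lambda^j$. Put $\zeta=\sum_j\alpha_j\zeta_j$ and $c=\theta_l(B)$. The forms of $B$ and $A(\lambda)$ agree on $e^\perp$, so Lemmas 1 and 5 give

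$$\theta_l(B;V'_\sigma)\ge\theta_l(A(\lambda);W_\sigma\cap e^\perp)\ge\theta_{r+1}(A(\lambda);W_\sigma)\ge\zeta-\delta.$$

This proves the claim if $c\le\zeta+\delta$.

Suppose $c>\zeta+\delta$. Since $e\in W_\sigma$, we have on $W_\sigma^\perp$

$$M:=cI-\Pi B\Pi=\sum_j\alpha_jM_j+(c-\zeta-\delta)M_0\succeq\delta I.$$

For $u\in W_\sigma$, the vector $\Pi Bu=\Pi A(\lambda)u$ lies in $\mathcal Y$ and has norm at most $\|u\|$. For $z\in W_\sigma^\perp$, completing the square gives

$$\langle u+z,(B-cI)(u+z)\rangle=Q(u)-\|z-M^{-1}\Pi Bu\|_M^2,\tag{8}$$

where $Q(u)=\langle u,(B-cI)u\rangle+\|M^{-1}\Pi Bu\|_M^2$.

The left side of (8) is nonnegative on the span of $l$ leading eigenvectors of $B$. This span meets $W_\sigma^\perp$ only in zero. Its projection $N$ to $W_\sigma$ therefore has dimension $l$, and $Q\ge0$ on $N$.

Let $z(u)$ be the $M$-orthogonal projection of $M^{-1}\Pi Bu$ onto $\mathcal Z_\sigma$. It is linear in $u$, and Lemma 6 gives

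$$\|z(u)-M^{-1}\Pi Bu\|_M^2\le\delta^2\|M^{-1}\Pi Bu\|_M^2\le\delta\|u\|^2\le\delta\|u+z(u)\|^2.$$

By (8), the Rayleigh quotient of $B$ is at least $c-\delta$ on the $l$-dimensional subspace $\{u+z(u)\mid u\in N\}$ of $V'_\sigma$. Hence $\theta_l(B;V'_\sigma)\ge c-\delta$. □

### 3.4 The family of subspaces

Triangulate $\mathcal D$ as the cone over $\partial\mathcal D$ with apex $0$. Let $\lambda:\mathcal D\to\mathbb R^k$ be affine on each simplex, with $\lambda(0)=0$ and $\lambda(w^j)=\lambda^j$. Choose an $(r+1)$-dimensional subspace $V_0$ containing $e$. For every simplex $\sigma$ of $\mathcal D$, define

$$V_\sigma=V_0+\sum\{V'_{\sigma'}\mid \sigma'\text{ is a nonempty face of }\sigma\text{ in }\partial\mathcal D\},\tag{9}$$

where $\sigma$ counts as a face of itself. These subspaces increase with $\sigma$. By Lemma 7,

$$0\le\theta_l(B)-\theta_l(B;V_\sigma)\le2\delta\quad\text{for } B=A(\lambda(w))+\mu ee^\top,\ w\in\sigma,\ \mu\in\mathbb R,\ l\le r.\tag{10}$$

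At the apex, (10) holds because $V_0$ reproduces the $r$ leading eigenvalues of $\mu ee^\top$ exactly. The construction is summarized below.

**Algorithm 1: Subspaces for a family of quadratic forms**

*Data:* $A_1,\dots,A_k$ and $e$ as in Assumption 1, and $\epsilon\in(0,1/2]$.

1. Set the parameters by (4) and triangulate $\partial\mathcal D$.
2. For each vertex $w^j$, solve the convex problem $\min_{P\in\mathcal F}\|w^j-y(P)\|$ and select an extreme solution $P_j$.
3. For each simplex $\sigma$ of $\partial\mathcal D$, form $W_\sigma$ by (6), and form $\mathcal Z_\sigma$ by applying Lemma 6 to (7).
4. Return the family $\mathcal V=\{V_\sigma\}$ defined by (9).

## 4 Deformation in a general setting

Under Assumption 1, define

$$\Phi(x)=\big(\langle x,A_1x\rangle,\dots,\langle x,A_kx\rangle,\langle e,x\rangle^2\big)\in\mathbb R^{k+1}.$$

Let $\Omega=\mathcal D\times[-1,1]$, and for $\omega=(w,\mu)\in\Omega$ put $\ell(\omega)=(\lambda(w),\mu)$. Then $\|\ell(\omega)\|\le\sqrt2$, and $\langle\ell(\omega),\Phi(\cdot)\rangle$ is the quadratic form of the operator in (10).

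The argument has two steps. For each $\omega$, we first move a point into a small subspace while controlling only the linear combination $\langle\ell(\omega),\Phi\rangle$. We do this continuously in $\omega$. A fixed point argument then selects parameters at which all components of $\Phi$ are controlled.

**Lemma 8** *Let $\gamma:\mathcal J\to\mathbb S(\mathcal E)$ be continuous, in one of the following cases:*

- *$\mathcal J=\{0\}$, $\mathcal J_0=\emptyset$ and $F=\{0\}$;*
- *$\mathcal J=[0,1]$, $\mathcal J_0=\{0,1\}$ and $F=\operatorname{span}\{\gamma(0),\gamma(1)\}$.*

*There is a homotopy $v_s:\Omega\times\mathcal J\to\mathbb S(\mathcal E)$, $0\le s\le1$, with $v_0(\omega,t)=\gamma(t)$ and stationary on $\Omega\times\mathcal J_0$, such that $v_1$ takes values in $\bigcup_{V\in\mathcal V}\mathbb S(V+F)$ and*

$$\langle\ell(\omega),\Phi(v_s(\omega,t))-\Phi(\gamma(t))\rangle>-\kappa^2\epsilon/2\quad\text{for all }s,\omega,t.\tag{11}$$

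*Proof* For $\xi=(w,\mu,t)$ define

$$B_\xi=A(\lambda(w))+\mu ee^\top-\langle\ell(w,\mu),\Phi(\gamma(t))\rangle I,$$

so that $\langle\gamma(t),B_\xi\gamma(t)\rangle=0$. The polyhedron $\Omega\times\mathcal J$ has dimension at most $k+2=r-1$. Triangulate it so that:

- $\Omega\times\mathcal J_0$ is a subcomplex;
- every simplex $\tau$ lies in $\sigma\times[-1,1]\times\mathcal J$ for some simplex $\sigma$ of $\mathcal D$;
- $\|B_\xi-B_{\xi'}\|_2\le\delta$ whenever $\xi,\xi'$ lie in one simplex.

For each $\tau$, take the smallest such $\sigma$ and put $V(\tau)=V_\sigma+F$. Choose a point $\xi\in\tau$ and write $B_\tau=B_\xi$.

Call $c\in\mathbb R$ bad for $\tau$ if $\theta_l(B_\tau;V(\tau))\le-c<\theta_l(B_\tau)$ for some $l\le r$. By (10), the bad numbers have measure at most $2r\delta$. Put $\Delta=(2r+2)\delta$. If $\dim\tau=i$, we can choose a number

$$c_\tau\in\big(i\Delta,\ (i+1)\Delta-\delta\big]$$

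that is not bad. Define

$$\mathcal X_\tau=\{x\in\mathbb S(\mathcal E)\mid\langle x,B_\tau x\rangle>-c_\tau\},\qquad \mathcal X'_\tau=\mathcal X_\tau\cap V(\tau).$$

The positive indices of $B_\tau+c_\tau I$ on $\mathcal E$ and on $V(\tau)$ are equal or both at least $r$. By Lemma 4, the pair $(\mathcal X_\tau,\mathcal X'_\tau)$ is $(r-1)$-connected.

If $\tau'$ is a proper face of $\tau$, then $c_{\tau'}+\delta<c_\tau$ and $V(\tau')\subset V(\tau)$. Hence $\mathcal X_{\tau'}\subset\mathcal X_\tau$ and $\mathcal X'_{\tau'}\subset\mathcal X'_\tau$. Also $v_0(\tau)\subset\mathcal X_\tau$, because $c_\tau>0$ for vertices and $c_\tau>\delta$ for all other simplices.

We now define the homotopy by induction on $\dim\tau$, so that it maps $\tau\times[0,1]$ into $\mathcal X_\tau$ and $\tau\times\{1\}$ into $\mathcal X'_\tau$. On $\Omega\times\mathcal J_0$, the constant homotopy has these properties.

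For any other $\tau$, the map is already defined on $(\tau\times\{0\})\cup(\partial\tau\times[0,1])$. This is a disc of dimension at most $r-1$. It is mapped into $\mathcal X_\tau$, and its boundary $\partial\tau\times\{1\}$ is mapped into $\mathcal X'_\tau$. Definition 2 supplies the required extension to $\tau\times[0,1]$.

Finally, if $\xi\in\tau$ and $x\in\mathcal X_\tau$, then

$$\langle x,B_\xi x\rangle>-c_\tau-\delta\ge-r\Delta=-\kappa^2\epsilon/2,$$

which is (11). □

**Lemma 9** *Let $g:\Omega\times[0,1]\to\mathbb R^{k+1}$ be continuous, with $\langle\ell(\omega),g(\omega,s)\rangle>-\kappa^2\epsilon/2$ everywhere. Then $\|g\|<\epsilon$ on a connected set that meets both $\Omega\times\{0\}$ and $\Omega\times\{1\}$.*

*Proof* Let $\mathbf n$ be the outer unit normal of a facet of $\Omega$. Then $\langle\ell(\omega),\mathbf n\rangle\ge\kappa$ on that facet. This is clear on the facets $\mu=\pm1$. On a facet $w_i=\pm2$, it follows at the vertices $w^j$ from (5) and $\|y^j\|\le1$, and elsewhere by affine interpolation. Consequently, at each $\omega\in\partial\Omega$, the vector $\ell(\omega)$ has norm at least $\kappa$ and has nonnegative inner product with every element of the normal cone of $\Omega$.

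Put $G(\omega,s)=g(\omega,s)+\frac\epsilon2\ell(\omega)$. Then $\langle\ell,G\rangle>0$ on $\partial\Omega\times[0,1]$. Apply Lemma 2 to

$$T(\omega,s)=\operatorname{Proj}_\Omega(\omega-G(\omega,s)).$$

At a fixed point, $-G$ belongs to the normal cone. On the boundary this would give $\langle\ell,G\rangle\le0$, which is impossible. Every fixed point is therefore interior and satisfies $G=0$. There $\|g\|\le\epsilon/\sqrt2$. □

**Theorem 1** *Suppose Assumption 1 holds and $0<\epsilon\le1/2$. There is a family $\mathcal V$ of $O(\epsilon^{-(k-1)/2})$ subspaces of $\mathcal E$, each of dimension $O(\log^{2k+2}(1/\epsilon))$, with the following properties. The implied constants depend only on $k$.*

*(a) Every $x\in\mathbb S(\mathcal E)$ is joined to a point of some $\mathbb S(V)$, $V\in\mathcal V$, by a path in $\mathbb S(\mathcal E)$ on which $\|\Phi-\Phi(x)\|<\epsilon$.*

*(b) Let $\gamma$ be a path in $\mathbb S(\mathcal E)$, and let $F$ be the span of its endpoints. These endpoints are joined by a path in $\bigcup_{V\in\mathcal V}\mathbb S(V+F)$ on which $\operatorname{dist}(\Phi,\Phi(\gamma([0,1])))<\epsilon$.*

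*Proof* Take the family returned by Algorithm 1. The bounds on its size and dimensions follow from Section 3.

For (a), use the first case of Lemma 8 with $\gamma(0)=x$, and apply Lemma 9 to

$$g(\omega,s)=\Phi(v_s(\omega,0))-\Phi(x).$$

The image of the resulting connected set under $(\omega,s)\mapsto v_s(\omega,0)$ is connected. It contains $x$ and a point of some $\mathbb S(V)$, and it lies in the open set $\{\|\Phi-\Phi(x)\|<\epsilon\}$. Components of an open subset of the sphere are path connected, which proves (a).

For (b), use the second case of Lemma 8, and apply Lemma 9 to

$$g(\omega,t)=\Phi(v_1(\omega,t))-\Phi(\gamma(t)).$$

The image of the resulting set under $v_1$ is a connected subset of $\bigcup_V\mathbb S(V+F)$ that contains both endpoints. On it the required strict inequality holds. A finite union of spheres is locally path connected, so the same argument gives a path. □

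## 5 Results on the Stiefel manifold

We return to problem (1).

**Assumption 2** *In (2), $m\ge1$, $\|H_i\|_2\le1$ and $\|C_i\|\le1$ for all $i$.*

This can always be arranged by rescaling. It implies $q(X)\in[-3p,3p]^m$ for feasible $X$. Throughout this section,

$$k=m+K-1.$$

For a subspace $U\subset\mathbb R^n$, let $\mathrm{St}(U)$ be the set of feasible matrices whose columns lie in $U$. An orthonormal basis of $U$ identifies it with $\mathrm{St}(\dim U,p)$.

### 5.1 Reduction to small Stiefel manifolds

**Theorem 2** *Suppose Assumption 2 holds and $0<\epsilon\le1/2$. There is a family $\mathcal U$ of at most $C\epsilon^{-(k-1)/2}$ subspaces of $\mathbb R^n$, each of dimension at most $C\log^{2k+2}(1/\epsilon)$, where $C=C(p,m)$, with the following properties.*

*(a) Every $X\in\mathrm{St}(n,p)$ is joined to a point of some $\mathrm{St}(U)$, $U\in\mathcal U$, by a feasible path on which $\|q-q(X)\|<\epsilon$.*

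*(b) Let $\varphi$ be $L$-Lipschitz on $[-3p,3p]^m$, and let $X,X'$ be feasible. Define $\widehat\Gamma_f(X,X')$ as in Definition 1, using only paths in $\bigcup_{U\in\mathcal U}\mathrm{St}(U+\operatorname{ran}X+\operatorname{ran}X')$. Then*
$$\Gamma_f(X,X')\le\widehat\Gamma_f(X,X')\le\Gamma_f(X,X')+L\epsilon.$$

*Proof* Implied constants in this proof depend only on $p$ and $m$. Let $\mathcal E=\mathbb R^{n\times p}\oplus\mathbb R$ and $e=(0,1)$. Let $S_1,\dots,S_{K-1}$ be an orthonormal basis of the traceless symmetric $p\times p$ matrices. The $k$ quadratic forms

$$\langle Y,H_iY\rangle+2t\langle C_i,Y\rangle\quad(1\le i\le m),\qquad \langle S_j,Y^\top Y\rangle\quad(1\le j\le K-1)$$

in $(Y,t)$ have operator norm at most $2$. After division by $2\sqrt k$ they satisfy Assumption 1. Represent a feasible $X$ by the unit vector $x(X)=(X,1)/\sqrt{p+1}$.

Suppose a unit vector $x=(Y,t)/\sqrt{p+1}$ satisfies $\|\Phi(x)-\Phi(x(X))\|<\epsilon'$ for some feasible $X$. Then $t^2=1+O(\epsilon')$, and so $\|Y\|^2=p+O(\epsilon')$. The traceless part of $Y^\top Y$ is $O(\epsilon')$ as well. Hence $\|Y^\top Y-I\|=O(\epsilon')$.

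For small $\epsilon'$ it follows that $t\ne0$ and that the polar factor $\pi(x)=Y(Y^\top Y)^{-1/2}$ is defined. This factor is feasible, depends continuously on $x$, and has the same column space as $Y$. Moreover, $\|\pi(x)-Y\|\le\|Y^\top Y-I\|$. If $t>0$, we conclude that

$$\|q(\pi(x))-q(X)\|=O(\epsilon').\tag{12}$$

Apply Theorem 1 with $\epsilon'$ a sufficiently small constant multiple of $\epsilon$. For each $V\in\mathcal V$, let $U$ be the span of the columns of all $Y$ with $(Y,t)\in V$. Then $\dim U\le p\dim V$.

We apply parts (a) and (b) of Theorem 1 to the images under $x(\cdot)$ of feasible points and feasible paths. The resulting paths start at $t=1$, so $t$ stays positive on them. Composing them with $\pi$ and using (12) gives (a) and the second inequality in (b). The first inequality holds because fewer paths are allowed. □

### 5.2 The upper bound

**Theorem 3** *Suppose Assumption 2 holds. Let $\varphi$ be a polynomial of degree at most $d$ that is $L$-Lipschitz on $[-3p,3p]^m$, where $L>0$. For every $n\ge p$ and $0<\epsilon\le1/2$,*

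$$N_{L\epsilon}(f)\le C(p,m,d)\ \epsilon^{-(m+K-2)/2}\,\big(\log(1/\epsilon)\big)^{2(m+K)^2}.$$

*In particular, every quadratic $f=q_1$ satisfies the upper bound in (3).*

*Proof* Apply Theorem 2 with $\epsilon/2$, and discard the subspaces of dimension less than $p$. Fix $U\in\mathcal U$ and use coordinates $Y\in\mathbb R^{\dim U\times p}$. Put $\nu=p\dim U$.

For almost every $Z$, the function $f_U(Y)=f(Y)+\langle Z,Y\rangle$ has only nondegenerate critical points on $\mathrm{St}(U)$ [11, Section 1.7]. Choose such a $Z$ with $|f_U-f|\le L\epsilon/4$ on $\mathrm{St}(U)$. Each critical point gives a solution $(Y,\Lambda,\eta)$, with $\Lambda$ symmetric, of

$$\sum_{i=1}^m\eta_i\nabla q_i(Y)+Z=2Y\Lambda,\qquad Y^\top Y=I,\qquad \eta=\nabla\varphi(q(Y)).$$

Here the gradients are Euclidean. Eliminating $\eta$ from the Jacobian leaves the usual KKT matrix. This matrix is nonsingular, because the constraint gradients are independent and the critical point is nondegenerate. The solution is therefore isolated over $\mathbb C$.

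Apply Lemma 3 to the variable groups $Y$ and $(\Lambda,\eta)$. The number of critical points is at most the coefficient of $s^\nu t^{K+m}$ in $(s+t)^\nu(2s)^K(2ds+t)^m$, and hence at most

$$2^K(2d+1)^m\nu^{K+m}.\tag{13}$$

Let $\mathcal L$ be the list of local minimizers of all the functions $f_U$. By (13) and the size bounds in Theorem 2, $|\mathcal L|$ is at most the claimed bound.

Every feasible $X$ is joined to some $X'\in\mathrm{St}(U)$ by a path on which $f<f(X)+L\epsilon/2$. Continue inside the component of $\{f_U\le f_U(X')\}$ containing $X'$ to a minimizer of $f_U$ on that component. This minimizer belongs to $\mathcal L$, and on the whole path

$$f<f(X)+L\epsilon.\tag{14}$$

If two points lead to the same member of $\mathcal L$, their paths can be concatenated, so they are not $L\epsilon$-separated. Thus $N_{L\epsilon}(f)\le|\mathcal L|$. □

**Remark 1** By (14), the list $\mathcal L$ locates every $L\epsilon$-deep local minimizer $X$: one of its members lies in the component of $\{f<f(X)+L\epsilon\}$ containing $X$. Its members can serve as starting points for a local method such as that of [23]. In constructing the list, the only optimization problems whose size depends on $n$ are convex. We assume that all subproblems are solved exactly.

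**Remark 2** After scaling, the eigenvalue, Procrustes and heterogeneous quadratics problems have $m=d=1$. Joint diagonalization of $N$ matrices has $m=Np$ and $d=2$. Theorem 3 thus gives a bound independent of $n$ for all four test problems in [23]. For a special family, the bound may be far from attained.

### 5.3 A matching lower bound

**Theorem 4** *For every $p\ge2$ there are $c_p,\epsilon_p>0$ with the following property. For $0<\epsilon\le\epsilon_p$, there exist an integer $M\ge c_p\epsilon^{-(K-1)/2}$ and a quadratic $f=q_1$ on $\mathrm{St}(p(M+1),p)$, satisfying Assumption 2, such that $N_\epsilon(f)\ge M$.*

The example has one block that produces a strictly curved hypersurface of multipliers. Each further block places a well at one point of that hypersurface.

*Proof* Let $\mathcal S_0$ be the space of traceless symmetric $p\times p$ matrices. It has dimension $K-1$. Write each $Y\in\mathbb R^{p\times p}$ as $Y=\frac12I+S+E$, with $S\in\mathcal S_0$ and $E\perp\mathcal S_0$. For symmetric $\Lambda$, put

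$$g(Y)=\|E\|^2-\|S\|^2,\qquad \mathcal G(Y,\Lambda)=g(Y)+\langle\Lambda,I-Y^\top Y\rangle.$$

*The hypersurface.* For small $\Lambda$, the quadratic function $\mathcal G(\cdot,\Lambda)$ has a unique critical point $Y(\Lambda)$. It is smooth in $\Lambda$ and is determined by $E-S=Y\Lambda$. Decompose $\Lambda=\Lambda'+\Lambda''$, with $\Lambda'\in\mathcal S_0$ and $\Lambda''\in\mathbb RI$. Then

$$S(\Lambda)=-\tfrac12\Lambda'+O(\|\Lambda\|^2),\qquad E(\Lambda)=\tfrac12\Lambda''+O(\|\Lambda\|^2).$$

The critical value $\psi(\Lambda)=\mathcal G(Y(\Lambda),\Lambda)$ satisfies $\psi(0)=0$ and

$$\nabla\psi(\Lambda)=I-Y(\Lambda)^\top Y(\Lambda)=\tfrac34I+\tfrac12(\Lambda'-\Lambda'')+O(\|\Lambda\|^2).\tag{15}$$

The map $\Lambda\mapsto(S(\Lambda),\psi(\Lambda))$ therefore has an invertible derivative at zero. By the inverse function theorem, there is a smooth map $S\mapsto\Lambda_S$ on a ball $\|S\|\le s_0$ with $S(\Lambda_S)=S$ and $\psi(\Lambda_S)=0$. It vanishes at zero, and its derivative there is multiplication by $-2$.

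For $S,\tilde S$ in this ball, let $D=\Lambda_{\tilde S}-\Lambda_S$. Then $D=-2(\tilde S-S)+O(s_0\|\tilde S-S\|)$. Taylor's formula at $\Lambda_{\tilde S}$ and (15) give

$$0=\psi(\Lambda_S)-\psi(\Lambda_{\tilde S})=-\langle\nabla\psi(\Lambda_{\tilde S}),D\rangle+\big(\tfrac14+O(s_0)\big)\|D\|^2.$$

We can thus fix $s_0=s_0(p)\le1/2$ so that, throughout the ball,

$$\langle\nabla\psi(\Lambda_{\tilde S}),D\rangle\ge\tfrac18\|D\|^2,\qquad \|D\|\ge\|\tilde S-S\|,\qquad \|\Lambda_S\|\le\tfrac12,\qquad \|Y(\Lambda_S)\|_2\le\tfrac35.\tag{16}$$

*The objective.* Let $0<h\le s_0/2$ and $M=\lfloor(s_0/(2h))^{K-1}\rfloor$. By comparison of volumes, the ball $\|S\|\le s_0/2$ contains points $S_1,\dots,S_M$ at mutual distance at least $h$. Put

$$\Lambda_j=\Lambda_{S_j},\qquad Y_j=Y(\Lambda_j),\qquad R_j=(I-Y_j^\top Y_j)^{1/2}.$$

Split $X\in\mathbb R^{p(M+1)\times p}$ into square blocks $Y,Z_1,\dots,Z_M$. Write $Z_j=t_jR_j+W_j$ with $\langle R_j,W_j\rangle=0$, and define the quadratic function

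$$F(X)=g(Y)+\sum_{j=1}^M\big(\langle\Lambda_j,Z_j^\top Z_j\rangle+18\|W_j\|^2\big).$$

Let $X_j$ have blocks $Y=Y_j$ and $Z_j=R_j$, and all other blocks zero. It is feasible, and $F(X_j)=\psi(\Lambda_j)=0$.

*The barriers.* A feasible path from $X_i$ to another $X_j$ contains a point $X$ whose first block satisfies $\|S-S_i\|=h/2$. At this point $\|S\|\le s_0$, and $\|S-S_j\|\ge h/2$ for every $j$. Put $D_j=\Lambda_j-\Lambda_S$, so that $h/2\le\|D_j\|\le1$ by (16). Feasibility gives

$$F(X)=\mathcal G(Y,\Lambda_S)+\sum_j\big(\langle D_j,Z_j^\top Z_j\rangle+18\|W_j\|^2\big).\tag{17}$$

The difference $\tilde E=Y-Y(\Lambda_S)$ is orthogonal to $\mathcal S_0$. Expanding around the critical point, whose value is zero, we get

$$\mathcal G(Y,\Lambda_S)=\|\tilde E\|^2-\langle\Lambda_S,\tilde E^\top\tilde E\rangle\ge\tfrac12\|\tilde E\|^2.$$

Next, $R_j^2=\nabla\psi(\Lambda_j)$ and $\|R_j\|_2\le1$. By (16),

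$$\langle D_j,Z_j^\top Z_j\rangle\ge\tfrac18t_j^2\|D_j\|^2-2|t_j|\,\|D_j\|\,\|W_j\|-\|W_j\|^2\ge\tfrac1{16}t_j^2\|D_j\|^2-17\|W_j\|^2.$$

Since $\|Z_j\|^2\le pt_j^2+\|W_j\|^2$, the $j$th summand in (17) is at least $h^2\|Z_j\|^2/(64p)$. Therefore

$$F(X)\ge\tfrac12\|\tilde E\|^2+\frac{h^2}{64p}\big(p-\|Y\|^2\big),$$

and both terms are nonnegative. If $\|\tilde E\|\ge1/10$, the first term is at least $1/200\ge h^2/128$. Otherwise $\|Y\|\le0.7\sqrt p$, and the second term is at least $h^2/128$. The points $X_1,\dots,X_M$ are thus $(h^2/128)$-separated for $F$.

In the notation of (2), $F$ has $\|H\|_2\le19$ and $\|C\|=\sqrt p/2$. Hence $f=(F-F(0))/(19\sqrt p)$ satisfies Assumption 2. Taking $h^2=128\cdot19\sqrt p\,\epsilon$ completes the proof. □

Since $(K-1)/2=(p-1)(p+2)/4$, Theorems 3 and 4 prove (3).

**Remark 3** The example has at least $n/p-1$ separated local minimizers. So for $p\ge2$, no bound independent of $n$ is possible without a threshold on the barriers. Together with (13), it also shows that for $m=1$ and $p\ge2$ the number of subspaces in Theorem 2(a) is optimal up to logarithmic factors, among families of polylogarithmic dimension.

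## 6 Conclusions

For a normalized quadratic function on a Stiefel manifold with a fixed number $p\ge2$ of columns, the worst-case number of local minima separated by barriers of height $\epsilon$ is $\epsilon^{-(p-1)(p+2)/4}$ up to logarithmic factors, however many rows there are. A bound independent of $n$ also holds for polynomials of fixed degree in a fixed number of quadratics. Subspaces of dimension polylogarithmic in $1/\epsilon$ reach every deep well near its bottom. With the endpoints added, they approximately preserve the barriers.

Three limitations remain. We do not know whether the logarithmic factors are necessary for $p\ge2$. The exponent is shown to be sharp only for general quadratics with linear terms, and special families may admit smaller ones. Finally, the constants grow quickly with $p$, and we make no claim about the practical efficiency of Algorithm 1.
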